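\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}

\title{\bf The Price of Adapting to Sharp Extrapolation Bounds in Two-Cutoff Regression Discontinuity Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Okamoto and Ozaki show that, in a two-cutoff regression discontinuity (RD) design, monotonicity and smooth bias can jointly bound an extrapolated treatment effect more tightly than the intersection of their separate bounds. This paper determines how much of that gain an honest confidence interval can deliver. We work in Gaussian white noise of level $n^{-1/2}$, with a fixed positive bias constant. Coverage is required over a sufficiently large H\"older ball of known order $s\in[1,2]$, and performance is assessed over the ball of half the radius. The benchmark at given regression functions is the least expected length outside the identified set that any honest interval has there. Under smooth bias alone, one interval is everywhere within a constant factor of the benchmark. Under monotonicity alone, the best factor is logarithmic. Under both, it has exact order $n^{1/(4s+2)}(\log n)^{-(s+1)/(2s+1)}$. Moreover, for $\delta$ in an explicit range, the best guarantee over functions with benchmark at most $\delta$ has order $n^{1/4}\delta^{3/2}(\log n)^{-1/2}$, and a single interval attains it for all such $\delta$. The lower bounds hold even where the effect is point identified.
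\end{abstract}

\noindent\textbf{Keywords:} Adaptation, bias-aware inference, external validity, partial identification

\section{Introduction}

A regression discontinuity (RD) design identifies the treatment effect at the cutoff under continuity alone \citep{HTV}. Effects at higher scores require assumptions about the untreated mean of treated units. A second group with a higher cutoff helps, because its untreated mean is still observed at those scores.

\citet{OO}, henceforth OO, study two such assumptions. Under \emph{monotonicity}, the counterfactual mean increases with the score and stays below the mean $\mu_h$ of the higher-cutoff group. Under \emph{smooth bias}, the difference between the two means is Lipschitz with a known constant $B$. The assumptions interact. When both hold, the sharp identified set involves the positive variation $\int[\mu_h'-B]_+$, and it can be smaller than the intersection of the two separate sets. The confidence intervals in OO's application rest on an outer set that omits this term. OO also observe that the bias-aware approach of \citet{AK} can be applied to the joint restrictions directly.

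This paper asks how far any method of inference can go toward the sharp set. Call the expected length of the part of an interval outside the identified set its \emph{excess length}. Following \citet{CLX}, we compare it with a benchmark: the least excess length at the same regression functions among all honest (uniformly valid) intervals. The \emph{price of adaptation} is the smallest factor by which one honest interval must somewhere exceed this benchmark.

We obtain three results in a Gaussian white-noise model with sample size $n$ and fixed $B>0$. The observed regression functions lie in a sufficiently large H\"older ball of known order $s\ge1$, and excess length is assessed over the ball of half the radius.

First, we prove a lower bound. Consider the regression functions whose benchmark is at most $\delta$, where $\delta$ lies between a multiple of $n^{-s/(2s+1)}$ and $n^{-1/2}(n/\log n)^{1/(2s+1)}$. At one of them, any given honest interval has excess length of order at least
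\[
n^{1/4}\,\delta^{3/2}\big/\sqrt{\log n}.
\]
This remains true if $\mu_h$ is required to be increasing, or alternatively if the effect is required to be point identified.

Second, for $1\le s\le2$ we construct one interval that attains this order for all such $\delta$. The price of adaptation under the joint restrictions is then of exact order
\[
n^{1/(4s+2)}(\log n)^{-(s+1)/(2s+1)}.
\]
The price is bounded under smooth bias alone and logarithmic under monotonicity alone. Thus the interaction that sharpens the bounds is also what makes adaptation polynomially costly. For $s>2$ we determine the power of $n$ but not the logarithmic factor.

Third, an honest interval computed from $p$ prespecified linear statistics has worst-case excess length of order at least $p^{1-s}$. This covers fixed-length affine intervals and, with nonrandom bandwidths, OO's moment-inequality intervals.

After a review of earlier work, Section~\ref{sec:sep} sets up the problem and treats each restriction separately. Section~\ref{sec:joint} states the main results, Section~\ref{sec:impl} constructs the interval, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

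\subsection*{Related Literature}

Extrapolation across cutoffs under constant bias is due to \citet{CKTV}. \citet{ZBI} and \citet{Sun} relax that assumption by bounding the variation of the bias. The identified sets used here are those of OO, and our contribution concerns inference only.

Minimizing expected length at a single parameter value goes back to \citet{Pratt}. \citet{CLX} bound this minimum by a local modulus of continuity. They show that one interval attains it up to a constant for the value of a monotone or convex function at a point. \citet{AK} characterize the optimal set for linear functionals over convex classes. They show that the fixed-length intervals of \citet{Donoho94} are nearly optimal at smooth members of centrosymmetric classes. \citet{KK} study adaptation in monotone RD designs. OO's model is also convex with a linear target, yet we find that adaptation to individual functions fails in it by a power of $n$.

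Our main tools come from the estimation of $L_1$ norms. Moment-matching priors and unbiased estimation of approximating polynomials were developed by \citet{LNS} and \citet{CL}. \citet{HJM} obtain exact and adaptive rates over Nikolskii--Besov balls, using a pilot sample to localize the approximation as we do. \citet{JN} and \citet{BCG} prove related lower bounds for testing convex hypotheses, and \citet{Donoho88} explains why lower semicontinuous functionals admit one-sided inference. The rates in these papers are worst-case rates over a class. When $s=1$, the slope $\mu_h'$ is merely bounded, and the worst-case excess length does not tend to zero at all. Our bounds depend instead on the benchmark at the true function. The step that makes this possible is Lemma~\ref{lem:sparse}, which shows that a small benchmark limits, at every scale, the number of places where $\mu_h'-B$ changes sign appreciably.

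\section{Inference under Separate Restrictions}\label{sec:sep}

Fix $x_0<\ell<\bar x<h$. Two groups are treated when the score exceeds $\ell$ and $h$, respectively. Write $\mu_{d,c}(x)$ for the mean potential outcome in treatment state $d$ of the group with cutoff $c$. Scores above $h$ do not enter the bounds and are ignored. The observed regression functions are
\[
u:=\mu_{0,\ell}\text{ on }[x_0,\ell],\qquad v:=\mu_{1,\ell}\text{ on }[\ell,h],\qquad g:=\mu_{0,h}\text{ on }[x_0,h],
\]
so $g$ is the function called $\mu_h$ above. We call $\mu=(u,v,g)$ a \emph{configuration}. Let $f$ be the unobserved continuation of $\mu_{0,\ell}$ to $[\ell,h]$. It is continuous, with $f(\ell)=u(\ell)$. The target is
\[
\tau=v(\bar x)-\theta,\qquad\text{where }\theta:=f(\bar x).
\]

\subsection{Identified Sets}

\begin{assumption}[Monotonicity, $\mathtt M$]
$f$ is nondecreasing and $f\le g$ on $[\ell,h]$.
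\end{assumption}

\begin{assumption}[Smooth Bias, $\mathtt S$]
$g-f$ is $B$-Lipschitz on $[\ell,h]$ for a known $B>0$.
\end{assumption}

We write $\mathtt{MS}$ for the two together. Honest inference also needs a restriction on the observed functions. For $s\ge1$ and $k=\lceil s\rceil-1$, let $\|g\|_\cH$ be the largest of $\|g\|_\infty,\dots,\|g^{(k)}\|_\infty$ and the H\"older constant of order $s-k$ of $g^{(k)}$. Put $\|\mu\|_\cH:=\max\{\|u\|_\cH,\|v\|_\cH,\|g\|_\cH\}$.

\begin{assumption}[Sampling]\label{as:samp}
We observe $dY_u=u\,dx+n^{-1/2}dW_u$, and likewise $Y_v$ and $Y_g$, with independent Brownian motions. It is known that $\|\mu\|_\cH\le C$, where $C$ exceeds a constant depending only on $(s,B,x_0,\ell,\bar x,h)$.
\end{assumption}

Assumption~\ref{as:samp} is maintained throughout. The case $s=1$ is a Lipschitz bound, and $s=2$ bounds the second derivative. Constants written $c$ or $K$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(s,B,C,x_0,\ell,\bar x,h)$ and the confidence level. All statements are for sufficiently large $n$.

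Write $q:=g'-B$, with positive and negative parts $q_+$ and $q_-$, and set
\[
V(x_1,x_2):=\int_{x_1}^{x_2}q_+,\qquad A:=u(\ell)+g(\bar x)-g(\ell)+B(\bar x-\ell).
\]
By Theorems 2.1 and 3.1 of OO, the sharp identified set for $\theta$, when nonempty, is
\begin{align}
\mathtt M:&\quad\Big[u(\ell),\ \min_{x\in[\bar x,h]}g(x)\Big],\qquad\qquad
\mathtt S:\quad\big[A-2B(\bar x-\ell),\ A\big],\label{eq:sep}\\
\mathtt{MS}:&\quad[\theta^-,\theta^+]:=\Big[u(\ell)+V(\ell,\bar x),\ A\wedge\min_{x\in[\bar x,h]}\{g(x)-V(\bar x,x)\}\Big].\label{eq:joint}
\end{align}
Under $\mathtt{MS}$ the set is nonempty if and only if
\begin{equation}\label{eq:feas}
q\ge-2B\text{ a.e. on }[\ell,h],\qquad u(\ell)+V(\ell,x)\le g(x)\text{ for all }x\in[\ell,h].
\end{equation}
Indeed, the restrictions say that $q_+\le f'\le q+2B$ and $f\le g$, and the smallest candidate is $f=u(\ell)+V(\ell,\cdot)$.

For $\mathtt R\in\{\mathtt M,\mathtt S,\mathtt{MS}\}$, let $\cB(\mu)$ be the corresponding identified set for $\tau$. Let $\cM_{\mathtt R}$ contain the configurations with $\|\mu\|_\cH\le C$ and $\cB(\mu)\neq\emptyset$. Let $\cM^\circ_{\mathtt R}$ be the subset with $\|\mu\|_\cH\le C/2$.

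\subsection{A Benchmark for Honest Intervals}

Fix $\alpha\in(0,1)$. A possibly randomized confidence set $\CI$ is \emph{honest} if $\mathbb P_\mu(\tau\in\CI)\ge1-\alpha$ for all $\mu\in\cM_{\mathtt R}$ and $\tau\in\cB(\mu)$. With $|\cdot|$ denoting Lebesgue measure, define the excess length, the benchmark, and the price of adaptation by
\[
\cE(\CI,\mu):=\E_\mu|\CI\setminus\cB(\mu)|,\qquad
\cE_n^*(\mu):=\inf_{\CI}\cE(\CI,\mu),\qquad
\rho_n(\mathtt R):=\inf_{\CI}\sup_{\mu\in\cM^\circ_{\mathtt R}}\frac{\cE(\CI,\mu)}{\cE_n^*(\mu)}.
\]
Both infima are over honest sets. A set competing for the benchmark may be tailored to $\mu$, but it must cover throughout $\cM_{\mathtt R}$. We take the supremum over $\cM^\circ_{\mathtt R}$ so that the auxiliary H\"older bound is slack. The identifying restrictions may bind.

\begin{prop}\label{prop:sep}
For every $s\ge1$, $\rho_n(\mathtt S)\asymp1$ and $\rho_n(\mathtt M)\asymp(\log n)^{s/(2s+1)}$.
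\end{prop}

This follows from standard arguments and serves as a point of comparison. The logarithm is the familiar cost of searching over locations, here for the minimum of $g$ \citep[cf.][]{DS,CLR}.

\section{Inference under the Joint Restrictions}\label{sec:joint}

In this section and the next, $\mathtt R=\mathtt{MS}$. Write
\[
L:=\log n,\qquad r_n:=n^{-s/(2s+1)},\qquad b_n:=(L/n)^{1/(2s+1)},\qquad \delta_n:=\frac1{\sqrt n\,b_n},
\]
and define the increasing function
\[
\Psi_n(\delta):=\frac{b_n^{s-1}}{L}\log\Big\{1+(\delta/\delta_n)^{3/2}\Big\}.
\]
It satisfies
\begin{equation}\label{eq:Psi}
\Psi_n(\delta)\asymp\frac{n^{1/4}\delta^{3/2}}{\sqrt L}\ \text{ for }\delta\le\delta_n,
\qquad\Psi_n(\lambda\delta)\le\lambda^{3/2}\Psi_n(\delta)\ \text{ for }\lambda\ge1.
\end{equation}
On $\cM^\circ_{\mathtt{MS}}$ the benchmark is never of smaller order than $r_n$ (Lemma~\ref{lem:mod}).

\subsection{Lower and Upper Bounds}

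\begin{theorem}[Lower Bound]\label{thm:lower}
Let $s\ge1$. There are $c,K>0$ with the following property. For every $\delta\in[Kr_n,\delta_n]$ and every honest $\CI$, some $\mu\in\cM^\circ_{\mathtt{MS}}$ satisfies
\[
\cE_n^*(\mu)\le\delta\qquad\text{and}\qquad\cE(\CI,\mu)\ge c\,\Psi_n(\delta).
\]
One may further require either (a) that $g$ be strictly increasing, or (b) that $\cB(\mu)$ be a single point. If $s=1$, the same holds for every $\delta\in[Kr_n,1]$.
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $1\le s\le2$. The interval $\widehat\CI$ of Section~\ref{sec:impl} contains all of $\cB(\mu)$ with probability tending to one, uniformly over $\cM_{\mathtt{MS}}$. Moreover,
\[
\cE(\widehat\CI,\mu)\lesssim\Psi_n\big(\cE_n^*(\mu)\big)\qquad\text{for every }\mu\in\cM^\circ_{\mathtt{MS}}.
\]
\end{theorem}

Together, the two bounds give the following.

\begin{theorem}[Price of Adaptation]\label{thm:price}
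\quad
\begin{description}
\item[(i)] Let $1\le s\le2$. Then $\rho_n(\mathtt{MS})\asymp n^{1/(4s+2)}(\log n)^{-(s+1)/(2s+1)}$. Uniformly over $\delta\in[Kr_n,\delta_n]$,
\[
\inf_{\CI\text{ honest}}\ \sup_{\mu\in\cM^\circ_{\mathtt{MS}}:\ \cE_n^*(\mu)\le\delta}\cE(\CI,\mu)\asymp\frac{n^{1/4}\delta^{3/2}}{\sqrt{\log n}}.
\]
\item[(ii)] Let $s>2$. Then $n^{1/(4s+2)}(\log n)^{-(s+1)/(2s+1)}\lesssim\rho_n(\mathtt{MS})\lesssim n^{1/(4s+2)}$.
\item[(iii)] These bounds on $\rho_n(\mathtt{MS})$ also hold when total expected length replaces excess length in the definitions of the benchmark and the price.
\end{description}
\end{theorem}

\begin{remark}[Projection]
The upper bound in (ii) is routine and holds for all $s\ge1$. One projects an $L_2$ confidence ball for $\mu$ onto $\tau$, which guarantees excess length of order $n^{1/(4s+2)}\delta$ at benchmark $\delta$. For $s=2$ and $\delta\asymp n^{-2/5}$ this is $n^{-3/10}$. The optimal guarantee is $n^{-7/20}(\log n)^{-1/2}$.
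\end{remark}

\begin{remark}[Scope]
The lower bound is a uniform statement, and its hard configurations change with $n$. It does not assert a polynomial loss at each fixed $\mu$. Nor does it affect the validity of OO's procedures.
\end{remark}

\subsection{Illustration}

An informal calculation explains the exponent $3/2$. Let $g$ be a line of slope $B$ plus $m$ disjoint flat-topped bumps on $[\ell,\bar x]$, with signed heights $\xi_k$. The bumps leave the sets in \eqref{eq:sep} unchanged, but they raise $\theta^-$ by $\sum_k|\xi_k|$. Each height is measured with noise of order $\sqrt{m/n}$.

An interval tailored to the signs estimates $\sum_k\pm\xi_k$. The errors partly cancel and leave $\delta\asymp m/\sqrt n$. This interval remains honest if the signs are wrong, because wrong signs only weaken the bound. Without the signs, each $|\xi_k|$ is estimated with a bias, and the biases accumulate. Debiasing reduces them by a factor $\sqrt{\log n}$ and leaves $m^{3/2}/\sqrt{n\log n}$, which is the order in \eqref{eq:Psi}.

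Table~\ref{tab} lists the resulting orders in the two leading cases.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
&Benchmark $\delta$&Best guarantee $\Psi_n(\delta)$&Ratio\\
\hline
$s=1$&$n^{-1/3}$&$n^{-1/4}L^{-1/2}$&$n^{1/12}L^{-1/2}$\\
&$n^{-1/6}L^{-1/3}$&$L^{-1}$&$n^{1/6}L^{-2/3}$\\
$s=2$&$n^{-2/5}$&$n^{-7/20}L^{-1/2}$&$n^{1/20}L^{-1/2}$\\
&$n^{-3/10}L^{-1/5}$&$n^{-1/5}L^{-4/5}$&$n^{1/10}L^{-3/5}$\\
\hline
\end{tabular}
\caption{Orders at $\delta=Kr_n$ and $\delta=\delta_n$, with $L=\log n$}\label{tab}
\end{table}

\subsection{Procedures Based on Finitely Many Linear Statistics}

A \emph{linear statistic} is a sum of integrals of nonrandom square-integrable weights against $dY_u$, $dY_v$, and $dY_g$. The weights may depend on $n$. A fixed-length affine interval uses one such statistic. With nonrandom bandwidths, the moment inequalities in OO's Example 1 use four.

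\begin{prop}\label{prop:linear}
Let $s\ge1$, and let $\CI$ be honest and depend on the data only through $p\ge1$ linear statistics. Then some $\mu\in\cM^\circ_{\mathtt{MS}}$ with increasing $g$ satisfies
\[
\cE(\CI,\mu)\gtrsim p^{1-s}\qquad\text{and}\qquad\cE_n^*(\mu)\lesssim p/\sqrt n+r_n.
\]
If $1\le s\le2$ and $\CI$ attains $\rho_n(\mathtt{MS})$ up to a constant, then $p\gtrsim L^{1/s}/b_n\ge n^{1/(2s+1)}$.
\end{prop}

\section{Implementation}\label{sec:impl}

Let $1\le s\le2$. Since $V$ only tightens \eqref{eq:joint}, the main task is to bound $V(I):=\int_Iq_+$ from below, simultaneously over closed intervals $I\subseteq[\ell,h]$. The construction is meant to establish the rate. Its constants are not calibrated for applied sample sizes.

\subsection{A Multiscale Decomposition}

For $j\ge0$ and $k\in\mathbb Z$, let $\Lambda_{jk}(x):=[1-|2^jx-k|]_+$. Then $\sum_k\Lambda_{jk}=1$ and
\[
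\Lambda_{jk}=\tfrac12\Lambda_{j+1,2k-1}+\Lambda_{j+1,2k}+\tfrac12\Lambda_{j+1,2k+1}.
\]
Given $I$, call the cell $(j,k)$ \emph{inner} if the support of $\Lambda_{jk}$ lies in $I$. The other cells with $\int_I\Lambda_{jk}>0$ are \emph{boundary} cells, and there are at most four at each level $j$. Define
\begin{gather*}
\beta_{jk}^\pm:=\int_I\Lambda_{jk}q_\pm,\qquad\beta_{jk}:=\beta_{jk}^+-\beta_{jk}^-,\qquad D_{jk}:=\beta_{jk}^+\wedge\beta_{jk}^-=\beta^+_{jk}-[\beta_{jk}]_+,\\
z_{jk}:=\big(\tfrac12\beta_{j+1,2k-1},\ \beta_{j+1,2k},\ \tfrac12\beta_{j+1,2k+1}\big).
\end{gather*}
For an inner cell these quantities do not depend on $I$. The number $D_{jk}$ is the positive variation lost by averaging $q$ over the cell.

For $z\in\mathbb R^3$ put $G_0(z):=[z_1+z_2+z_3]_+$ and $G(z):=\sum_{r=1}^3[z_r]_+-G_0(z)$. Both are 1-Lipschitz for the norm $\|\cdot\|_1$. The refinement formula for $\Lambda_{jk}$ gives
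\[
G_0(z_{jk})=[\beta_{jk}]_+,\qquad0\le G(z_{jk})\le D_{jk},\qquad\sum_kG(z_{jk})=\sum_k[\beta_{j+1,k}]_+-\sum_k[\beta_{jk}]_+.
\]
Hence, with $J:=\lceil\log_2n\rceil$ and any $i<J$,
\begin{equation}\label{eq:decomp}
V(I)=\sum_kG_0(z_{ik})+\sum_{j=i}^{J-1}\sum_kG(z_{jk})+\sum_kD_{Jk}.
\end{equation}
Integration by parts expresses the coefficients through $g$. For $I=[x_1,x_2]$,
\begin{equation}\label{eq:parts}
\beta_{jk}=\big[\Lambda_{jk}\,g\big]_{x_1}^{x_2}-\int_I\Lambda_{jk}'\,g-B\int_I\Lambda_{jk}.
\end{equation}

\subsection{Estimation}

Adding and subtracting independent noise splits the data into two independent samples with noise level $\sqrt{2/n}$. For a cell inside $[\ell,h]$, the first term of \eqref{eq:parts} vanishes. Each sample then gives an unbiased Gaussian estimator of $z_{jk}$ with known covariance and coordinate variances at most $8\cdot2^j/n$. Let $Z_{jk}$ be this estimator in the second sample.

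\paragraph{Pilot estimates.}
In the first sample, let $\hat u,\hat v,\hat g$ be least-squares fits by polynomials of degree $\lceil s\rceil-1$ on bins of width of order $b_n$. Let $\hat q:=\hat g'-B$ within bins, and put $y_j:=(2^jb_n)^{3/2}$. If $y_j\le1$, let $\hat z_{jk}$ be the unbiased first-sample estimator. Otherwise compute $\hat z_{jk}$ by replacing $q$ with $\hat q$.

The fits have bias $O(b_n^s)$ and pointwise standard deviation $O(b_n^s/\sqrt L)$, and differentiation costs a factor $1/b_n$. Also $2^{-j}b_n^{s-1}y_j=\sqrt{2^jL/n}$. A Gaussian union bound therefore gives $K_0\ge1$ such that the following event $\Omega$ has probability at least $1-1/n$ whenever $\|\mu\|_\cH\le C$:
\begin{gather*}
\max\{\|\hat u-u\|_\infty,\|\hat v-v\|_\infty,\|\hat g-g\|_\infty\}\le\varepsilon_n:=K_0b_n^s,\qquad\|\hat q-q\|_\infty\le K_0b_n^{s-1},\\
\|\hat z_{jk}-z_{jk}\|_\infty\le R_j:=K_02^{-j}b_n^{s-1}(1\wedge y_j)\quad\text{for all cells inside }[\ell,h].
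\end{gather*}

\paragraph{Polynomial estimates.}
Take a function $F$ on $\mathbb R^3$, a center $\hat z$, a radius $R$, and an integer $d\ge1$. Let $\eta_1,\eta_2,\eta_3$ be independent, with density on $[-\pi,\pi]$ proportional to $\{\sin(d\eta/2)/\sin(\eta/2)\}^{12}$. This is a generalized Jackson kernel \citep[Chapter 7]{DL}. With cosines taken coordinatewise, define $P$ by
\begin{equation}\label{eq:P}
P(\hat z+R\cos\vartheta):=\E\,F\big(\hat z+R\cos(\vartheta+\eta)\big),\qquad\vartheta\in\mathbb R^3.
\end{equation}
The right side is a trigonometric polynomial that is even in each coordinate. So $P$ is an algebraic polynomial of degree at most $6d$ in each variable. Given $Z\sim N(z,\Sigma)$, we use the device of \citet{LNS} and set
\[
\widehat P:=\E\big[P(Z+\sqrt{-1}\,Z')\mid Z\big],\qquad Z'\sim N(0,\Sigma)\text{ independent of }Z.
\]
Write $\widehat P_{jk}[F]$ for this statistic when $\hat z=\hat z_{jk}$, $R=R_j$, $Z=Z_{jk}$, and
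\[
d=d_j:=\lceil\kappa L/\log(2+y_j)\rceil,\qquad\kappa:=10^{-5}.
\]

\subsection{The Confidence Interval}

Let $e_j:=\Psi_n(2^j/\sqrt n)$. The starting level $i$ ranges over
\[
\mathcal I:=\{i:\ r_n\le2^i/\sqrt n\le\delta_nn^{\kappa/2}\}.
\]
For $i\in\mathcal I$, put $i':=i+\lceil2\log_2L\rceil$, which is less than $J$. With $K_1$ from Lemma~\ref{lem:poly}, define thresholds
\[
t_j:=2K_1(R_j/d_j)\,2^{(j-i)/4}\quad(i\le j<i'),\qquad t_j:=6R_j\quad(i'\le j<J).
\]
Form $T_i(I)$ from the first two sums in \eqref{eq:decomp} by these replacements:
\begin{enumerate}
\item For inner cells at level $i$, replace $G_0(z_{ik})$ by $\widehat P_{ik}[G_0]$.
\item For inner cells with $i\le j<i'$, replace $G(z_{jk})$ by $\widehat P_{jk}\big[[G-t_j]_+\big]$.
\item For inner cells with $j\ge i'$, replace $G(z_{jk})$ by $[G(\hat z_{jk})-3R_j]_+$.
\item For boundary cells, evaluate $z_{jk}$ by putting $\hat g$ in place of $g$ in \eqref{eq:parts}.
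\end{enumerate}
With a constant $K_2$ fixed in the proof of Theorem~\ref{thm:upper}, let
\[
\widehat V(I):=\max_{i\in\mathcal I}\{T_i(I)-K_2e_i\}\ \vee\ \int_I\big(\hat q_+-K_0b_n^{s-1}\big).
\]
Each entry is a lower confidence bound, so taking the largest selects the scale. Let $\hat A$ be the pilot estimate of $A$, and set
\[
\hat\theta^-:=\hat u(\ell)-\varepsilon_n+\widehat V([\ell,\bar x]),\qquad
\hat\theta^+:=(\hat A+3\varepsilon_n)\wedge\inf_{x\in[\bar x,h]}\big\{\hat g(x)+\varepsilon_n-\widehat V([\bar x,x])\big\}.
\]
The interval, which is empty if its endpoints cross, is
\[
\widehat\CI:=\big[\hat v(\bar x)-\varepsilon_n-\hat\theta^+,\ \hat v(\bar x)+\varepsilon_n-\hat\theta^-\big]\cap[-2C,2C].
\]

\section{Conclusion}\label{sec:concl}

Combining monotonicity with smooth bias changes the difficulty of inference as well as the identified set. In the two-cutoff Gaussian model with $1\le s\le2$, we determined up to constants how closely one honest interval can match the intervals tailored to individual configurations with a slack H\"older bound. The loss is polynomial in $n$, whereas each restriction alone costs at most a logarithm. We have not determined the logarithmic factor for $s>2$, and we have not treated random regressors, non-Gaussian errors, or a bias constant that shrinks with $n$.

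\appendix
\section{Proofs}

\subsection{Auxiliary Results}

We use two standard facts about least-squares fits by piecewise polynomials of degree $\lceil s\rceil-1$. Both hold for all $s\ge1$, uniformly over $\|\mu\|_\cH\le C$. With bins of width of order $n^{-1/(2s+1)}$, the root mean squared error is $O(r_n)$ at every point, and hence in $L_2$. With bins of width of order $b_n$, the uniform error is $O(b_n^s)$ with probability at least $1-1/n$.

Let $\|\mu\|_2^2:=\|u\|_2^2+\|v\|_2^2+\|g\|_2^2$. Adapting the local modulus of \citet{CLX} to identified sets, define
\[
\omega(\mu,\varepsilon):=\sup\big\{\operatorname{dist}(\tau,\cB(\mu)):\ \tilde\mu\in\cM_{\mathtt R},\ \|\tilde\mu-\mu\|_2\le\varepsilon,\ \tau\in\cB(\tilde\mu)\big\},
\]
and put $\omega_n(\mu):=\omega(\mu,n^{-1/2})$.

Fix a $C^\infty$ bump $\varphi$ that vanishes outside $[1/5,4/5]$, rises monotonically to 1 on $[1/5,2/5]$, equals 1 on $[2/5,3/5]$, and falls monotonically on $[3/5,4/5]$.

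\begin{lemma}\label{lem:mod}
Let $s\ge1$, $\mathtt R\in\{\mathtt M,\mathtt S,\mathtt{MS}\}$, and $\mu\in\cM_{\mathtt R}$.
\begin{description}
\item[(i)] $\omega(\mu,\lambda\varepsilon)\le\lambda\,\omega(\mu,\varepsilon)$ for $\lambda\ge1$.
\item[(ii)] $\cE_n^*(\mu)\ge\frac12(1-\alpha)^2\omega_n(\mu)$.
\item[(iii)] If $\mu\in\cM^\circ_{\mathtt R}$, then $\omega_n(\mu)\gtrsim r_n$.
\item[(iv)] Suppose that two functionals enclose the identified set throughout $\cM_{\mathtt R}$ and can be estimated there with root mean squared error at most $\varepsilon$. Then one honest interval has excess length $O(\varepsilon)$ at every configuration where they equal the endpoints of the identified set.
\end{description}
\end{lemma}

\begin{proof}
The pairs $(\tilde\mu,\tau)$ with $\tilde\mu\in\cM_{\mathtt R}$ and $\tau\in\cB(\tilde\mu)$ form a convex set, because all restrictions are convex in $(\mu,f)$.

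(i) Take such a pair with $\|\tilde\mu-\mu\|_2\le\lambda\varepsilon$, and let $\tau_0$ be the point of $\cB(\mu)$ nearest to $\tau$. Mix the pair with $(\mu,\tau_0)$, giving it weight $1/\lambda$. Both distances are divided by $\lambda$.

(ii) Let $\varepsilon=(1-\alpha)n^{-1/2}$. The union of the sets $\cB(\tilde\mu)$ with $\|\tilde\mu-\mu\|_2\le\varepsilon$ is an interval containing $\cB(\mu)$. Its part outside $\cB(\mu)$ has length at least $\omega(\mu,\varepsilon)\ge(1-\alpha)\omega_n(\mu)$. By Pinsker's inequality, $\mathbb P_{\tilde\mu}$ and $\mathbb P_\mu$ are within $(1-\alpha)/2$ in total variation. An honest set therefore covers each point of this union with $\mathbb P_\mu$-probability at least $(1-\alpha)/2$. Integrate over these points.

(iii) Add $c\,r_n\varphi\big(\frac12+n^{1/(2s+1)}(x-\bar x)\big)$ to $v$. For small $c$, this function has H\"older norm at most $C/2$ and $L_2$ norm at most $n^{-1/2}$. It translates $\cB(\mu)$ by $c\,r_n$.

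(iv) Move each estimate outward by $\varepsilon\sqrt{2/\alpha}$ and apply Chebyshev's inequality.
\end{proof}

The next lemma turns a small modulus into a bound on the losses $D_{jk}$. If many of them were large, cancelling the rises and falls of $g(x)-Bx$ within cells would widen the identified set at little cost in $L_2$.

\begin{lemma}\label{lem:sparse}
Let $1\le s\le2$, $\mu\in\cM^\circ_{\mathtt{MS}}$, and $\omega=\omega_n(\mu)$. Call $I$ \emph{regular} if
\begin{equation}\label{eq:reg}
\sum_{k\text{ inner}}(D_{jk}\wedge t)\le K\big(\omega+t\,n\omega^22^{-j}\big)\qquad\text{for all }j\ge0,\ t>0.
\end{equation}
For a suitable constant $K$, the following hold.
\begin{description}
\item[(i)] $[\ell,\bar x]$ is regular.
\item[(ii)] Either $A\le\theta^++2\omega$, or there is $x^*\in[\bar x,h]$ such that $[\bar x,x^*]$ is regular and $g(x^*)-V(\bar x,x^*)\le\theta^++2\omega$.
\end{description}
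\end{lemma}

\begin{proof}
Note that $\omega>0$ by Lemma~\ref{lem:mod}(iii). In case (i), let $I=[\ell,\bar x]$. In case (ii), suppose $A>\theta^++2\omega$. Let $x^*$ be the smallest $x\ge\bar x$ with $g(x)-V(\bar x,x)\le\theta^++2\omega$, which exists by \eqref{eq:joint}, and let $I=[\bar x,x^*]$.

Fix $j$ and put $t_0:=2^j/(n\omega)$. We claim that, for a small constant $c_0\le1/8$,
\begin{equation}\label{eq:claim}
\sum_{k\text{ inner}}(D_{jk}\wedge t_0)\le2\omega/c_0.
\end{equation}
This implies \eqref{eq:reg}, since $D\wedge t\le(1+t/t_0)(D\wedge t_0)$.

Suppose \eqref{eq:claim} fails. Choose $0\le\gamma_k\le D_{jk}\wedge t_0$ for the inner cells, with $\sum_k\gamma_k=2\omega/c_0$. Set $\tilde g:=g+\psi$, where
\[
\psi(x):=c_0\sum_{k:\gamma_k>0}\gamma_k\int_{x_0}^x\Lambda_{jk}\Big(\frac{q_-}{\beta_{jk}^-}-\frac{q_+}{\beta_{jk}^+}\Big),
\]
and let $\tilde\mu:=(u,v,\tilde g)$.

\emph{Distance.} The $k$th integral vanishes outside the support of $\Lambda_{jk}$ and is at most 1 in absolute value. So $\psi$ vanishes outside the interior of $I$. At most two terms are nonzero at any point, and hence
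\[
\|\psi\|_2^2\le4c_0^22^{-j}\sum_k\gamma_k^2\le4c_0^22^{-j}t_0\cdot2\omega/c_0=8c_0/n\le1/n.
\]

\emph{Smoothness.} Since $\gamma_k\le\beta_{jk}^\pm$, we have $|\psi'|\le c_0|q|$. This gives $\|\psi\|_\cH\lesssim c_0$ if $s=1$. Let $1<s\le2$. If $\gamma_k>0$, then $q$ has a zero in the support of $\Lambda_{jk}$, so $|q|\le C2^{-j(s-1)}$ there. For $x$ in this support and any $x'$,
\begin{align*}
|(\Lambda_{jk}q_\pm)(x)-(\Lambda_{jk}q_\pm)(x')|
&\le(1\wedge2^j|x-x'|)\,C2^{-j(s-1)}+C|x-x'|^{s-1}\\
&\le2C|x-x'|^{s-1}.
\end{align*}
At most four indices $k$ contribute to $\psi'(x)-\psi'(x')$, so again $\|\psi\|_\cH\lesssim c_0$. We fix $c_0$ so that $\|\tilde g\|_\cH\le C$.

\emph{Feasibility.} The function $\tilde q=q+\psi'$ has positive and negative parts
\[
\tilde q_\pm=q_\pm\Big(1-c_0\sum_{k:\gamma_k>0}\gamma_k\Lambda_{jk}/\beta_{jk}^\pm\Big).
\]
Thus $\tilde q_\pm\le q_\pm$ and $\int_I\tilde q_\pm=\int_Iq_\pm-2\omega$. For any configuration,
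\begin{equation}\label{eq:neg}
g(x)-V(x_1,x)=g(x_1)+B(x-x_1)-\int_{x_1}^xq_-.
\end{equation}
Taking $x_1=\ell$ shows that $\tilde\mu$ inherits \eqref{eq:feas}. Hence $\tilde\mu\in\cM_{\mathtt{MS}}$.

\emph{Contradiction.} In case (i), the lower endpoint in \eqref{eq:joint} falls by $2\omega$. In case (ii), $A$ and $g(\bar x)$ are unchanged. By \eqref{eq:neg}, $g(x)-V(\bar x,x)$ rises by $2\omega$ for $x\ge x^*$. For $\bar x\le x<x^*$ it does not fall, and it already exceeded $\theta^++2\omega$. So the upper endpoint rises by at least $2\omega$. In both cases $\omega_n(\mu)\ge2\omega$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $F$ be 1-Lipschitz for $\|\cdot\|_1$, let $P$ be given by \eqref{eq:P}, and let $\|z-\hat z\|_\infty\le R$. There are absolute constants $K_1,K$ such that the following hold.
\begin{description}
\item[(i)] $|P(z)-F(z)|\le K_1R/d$.
\item[(ii)] If $F=[G-t]_+$ and $t\ge2K_1R/d$, then
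\[
G(z)-3\{G(z)\wedge t\}\le P(z)\le G(z)+K(R/d)^9t^{-8}.
\]
\item[(iii)] If the diagonal entries of $\Sigma$ are at most $\sigma^2$, then $\widehat P$ is real, has mean $P(z)$, and has standard deviation at most $3R(3+24\sigma\sqrt d/R)^{18d}$.
\end{description}
\end{lemma}

\begin{proof}
The density of each $\eta_r$ is at most a constant times $d(1\wedge|d\eta|^{-12})$. Write $z=\hat z+R\cos\vartheta$ and $z'=\hat z+R\cos(\vartheta+\eta)$. Then $\E\|z'-z\|_1^a\lesssim(R/d)^a$ for $a\in\{1,9\}$. The case $a=1$ gives (i).

For (ii), suppose first that $G(z)\ge t/2$. Part (i) gives $G(z)-3t/2\le P(z)\le G(z)$, which suffices. If $G(z)<t/2$, then
\[
0\le F(z')\le[\|z'-z\|_1-t/2]_+\le\|z'-z\|_1^9(2/t)^8.
\]
So $0\le P(z)\le K(R/d)^9t^{-8}$, which also suffices.

For (iii), $\widehat P$ is real because $Z'$ is symmetric. The law of $W:=Z-z+\sqrt{-1}\,Z'$ is invariant under multiplication by complex numbers of modulus one. Every nonconstant monomial in $W$ thus has mean zero, and $\E\widehat P=P(z)$.

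By Bernstein's growth inequality, a polynomial of degree $N$ bounded by 1 on $[-1,1]$ is bounded by $(1+2|w|)^N$ at $w\in\mathbb C$ \citep[Chapter 4]{DL}. On the cube of radius $R$ around $\hat z$ we have $|P-F(\hat z)|\le3R$. Applying the inequality in each coordinate gives
\[
|P(z+W)-F(\hat z)|\le3R\prod_{r=1}^3(3+2|W_r|/R)^{6d}.
\]
The $L_{36d}$ norm of $W_r$ is at most $2\sigma\sqrt{36d}$. Jensen's and H\"older's inequalities finish the proof.
\end{proof}

We now define the hard configurations. Let $\Delta:=(\bar x-\ell)/10$. Split $[\ell,\ell+\Delta]$ into $2m$ equal bins, and let $\varphi_k$ be $\varphi$ rescaled from $[0,1]$ to the $k$th bin. For $\xi\in\mathbb R^{2m}$, let $\mu_\xi$ have
\[
u\equiv a,\qquad v\equiv0,\qquad g=g_0+\sum_{k=1}^{2m}\xi_k\varphi_k.
\]
There are two versions.
\begin{description}
\item[(a)] $g_0(x)=B(x-\ell)$, $a=0$, and $x^\dagger:=\bar x$.
\item[(b)] $g_0$ is a fixed smooth concave function that equals $B(x-\ell)$ for $x\le\ell+\Delta$ and has slope $-B/2$ for $x\ge\ell+2\Delta$. Here $a=g_0(h)-V_1$ for a given $V_1\in[0,B\Delta]$, and $x^\dagger:=h$. We require $\|\xi\|_1\le V_1$.
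\end{description}

\begin{lemma}\label{lem:family}
Let $s\ge1$. There is $c_1>0$ such that, in both versions, $m\ge1$ and $\|\xi\|_\infty\le c_1m^{-s}$ imply the following. We have $\mu_\xi\in\cM^\circ_{\mathtt{MS}}$, the identified set for $\theta$ is $[a+\|\xi\|_1,\ g_0(x^\dagger)]$, and $\cE_n^*(\mu_\xi)\lesssim m/\sqrt n+r_n$. In version (a), $g$ is strictly increasing.
\end{lemma}

\begin{proof}
For small $c_1$ we have $\|g-g_0\|_\cH\le1$ and $|g'-g_0'|\le B/2$. Hence $\|\mu_\xi\|_\cH\le C/2$, by the lower bound on $C$ in Assumption~\ref{as:samp}. On $[\ell,\ell+\Delta]$ we have $q=\sum_k\xi_k\varphi_k'$ and $g'\ge B/2$. Afterwards $-3B/2\le q\le0$. Thus $V(\ell,\bar x)=\|\xi\|_1$ and $V(\bar x,x)=0$ for $x\ge\bar x$.

In version (a), $g'\ge B/2$ and $q_+\le g'$ everywhere, which gives \eqref{eq:feas}. Also $A=2g_0(\bar x)$, so $\theta^+=g_0(\bar x)$. In version (b), $g_0(h)\le2B\Delta-4B\Delta<0$, so $g$ attains its minimum over $[\ell,h]$ at $h$. Then $a+V(\ell,x)\le g_0(h)\le g(x)$, which gives \eqref{eq:feas}. Also $A\ge a+B(\bar x-\ell)/2\ge g_0(h)$, so $\theta^+=g_0(h)$.

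To bound the benchmark, divide each bin into fifths. Let $w=1$ on the second fifth if $\xi_k\ge0$, and on the fourth fifth otherwise. Let $w$ fall linearly to zero on the two adjacent fifths and vanish elsewhere. Then $0\le w\le1$ and $\|w'\|_2\lesssim m$. By \eqref{eq:joint}, every configuration in $\cM_{\mathtt{MS}}$ satisfies
\[
u(\ell)+\int wq\le\theta^-\le\theta^+\le g(x^\dagger),
\]
and the outer inequalities are equalities at $\mu_\xi$. The statistic $-\int w'\,dY_g-B\int w$ is unbiased for $\int wq$, with standard deviation $O(m/\sqrt n)$. The values $u(\ell)$, $v(\bar x)$, and $g(x^\dagger)$ can be estimated with error $O(r_n)$. Apply Lemma~\ref{lem:mod}(iv).
\end{proof}

\subsection{Proofs of Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m:=\lfloor c_2\sqrt n\,\delta\rfloor$. Take $c_2\le1$ small and then $K$ large, so that Lemma~\ref{lem:family} gives $\cE_n^*(\mu_\xi)\le\delta$. Then $n^{1/(4s+2)}\lesssim m\le\sqrt n$. Put
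\[
y:=(mb_n)^{3/2},\qquad\bar\xi:=c_3\min\{m^{-s},\sqrt{mL/n}\},
\]
where $c_3\le\frac12\min\{c_1,B\Delta\}$ is a small constant. Within either version, the statistics $\|\varphi_k\|_2^{-2}\int\varphi_k(dY_g-g_0\,dx)$ are sufficient for $\xi$. They are independent $N(\xi_k,\sigma^2)$ variables with $\sigma^2\asymp m/n$. Since $2s+1\ge3$, the ratio $\zeta:=\bar\xi/\sigma$ satisfies
\[
\zeta^2\lesssim c_3^2L\min\{1,(mb_n)^{-(2s+1)}\}\le c_3^2L(1\wedge y^{-2}).
\]
Let $d$ be the smallest even integer that is at least $4L/\log(2+y)$. Then $d\asymp L/\log(2+y)$. For small $c_3$ we have $e\zeta^2/d\le1/(2+y)$, where $e=\exp(1)$.

\emph{Step 1: Moment matching.} By Lemma 1 of \citet{CL} and Bernstein's theorem on the approximation of $|t|$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with the same first $d$ moments and
\[
\int|t|\,d\nu_1-\int|t|\,d\nu_0\gtrsim1/d.
\]
Under prior $\iota\in\{0,1\}$, draw $\xi_1/\bar\xi,\dots,\xi_m/\bar\xi$ independently from $\nu_\iota$. For now, set the other $m$ coordinates to zero.

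Let $p_\iota$ be the marginal density of one of the first $m$ statistics divided by $\sigma$, and let $\phi$ be the standard normal density. The Cauchy--Schwarz inequality and the Hermite expansion of $\phi(\cdot-t)/\phi$ give
\[
\Big(\int|p_1-p_0|\Big)^2\le\int\frac{(p_1-p_0)^2}{\phi}\le4\sum_{r>d}\frac{\zeta^{2r}}{r!}\le4\sum_{r>d}(2+y)^{-r}\le4n^{-4}.
\]
So the two marginal laws of the data are within $m/n^2$ in total variation.

Let $S:=\sum_{k\le m}|\xi_k|$, with mean $\bar S_\iota$ under prior $\iota$. We have $m\bar\xi=c_3b_n^{s-1}\min\{(mb_n)^{1-s},y\}$. This equals $c_3b_n^{s-1}(1\wedge y)$ if $\delta\le\delta_n$ or $s=1$. In either case, using \eqref{eq:Psi},
\[
\Gamma:=\bar S_1-\bar S_0\gtrsim\frac{m\bar\xi}d\asymp\frac{b_n^{s-1}}L(1\wedge y)\log(2+y)\asymp\Psi_n(m/\sqrt n)\asymp\Psi_n(\delta).
\]

\emph{Step 2: Making the variation constant.} Let $\chi:=m^{3/5}\bar\xi$, and condition each prior on $|S-\bar S_\iota|\le\chi$. By Chebyshev's inequality, this changes it by at most $m^{-1/5}$ in total variation. Set $V_1:=\bar S_1+\chi$, so that $V_1\le2m\bar\xi\le B\Delta$.

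Under prior 1 only, replace the last $m$ coordinates by $\pm(V_1-S)/m$, with independent uniform signs. Their size in units of $\sigma$ is some $b\le2\zeta m^{-2/5}$. Given the first $m$ coordinates, the chi-squared divergence between the new and old laws of the data is
\[
\cosh(b^2)^m-1\le\exp(8\zeta^4m^{-3/5})-1\to0.
\]
The marginal laws under the two final priors are therefore $o(1)$ apart in total variation, uniformly in $\delta$. Lemma~\ref{lem:family} applies on both supports. Moreover, $\|\xi\|_1=V_1$ under prior 1, and $\|\xi\|_1\le V_1-\Gamma$ under prior 0.

\emph{Step 3: Excess length.} Every $\theta\in[a+V_1-\Gamma,\ a+V_1)$ belongs to the identified set throughout the support of prior 0, and nowhere on the support of prior 1. An honest set covers $\tau=-\theta$ with probability at least $1-\alpha$ under prior 0, and so with probability at least $1-\alpha-o(1)$ under prior 1. Integrating over $\theta$, the average of $\cE(\CI,\mu_\xi)$ under prior 1 is at least $\{1-\alpha-o(1)\}\Gamma$. Some $\xi$ in its support attains this bound.

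Version (a) gives a strictly increasing $g$. In version (b), $a+\|\xi\|_1=g_0(h)$ under prior 1, so the identified set is a point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: Orders of magnitude.} Recall that $e_j=b_n^{s-1}\log(1+y_j)/L$. The definitions of $R_j$ and $d_j$ and \eqref{eq:Psi} give, for $j\ge i$,
\begin{equation}\label{eq:orders}
e_j\le2^{3(j-i)/2}e_i,\qquad2^jR_j\lesssim Le_j,\qquad2^jR_j/d_j\lesssim e_j.
\end{equation}
We also have
\begin{equation}\label{eq:room}
e_i\ge n^{1/25}\,2^i/\sqrt n\qquad\text{for }i\in\mathcal I.
\end{equation}
To see this, suppose first that $y_i\le1$. Then $e_i\sqrt n/2^i\gtrsim\sqrt{2^i/L}$, and $2^i\ge\sqrt n\,r_n\ge n^{1/10}$. If $y_i>1$, then $e_i\sqrt n/2^i\gtrsim\sqrt n\,b_n^sn^{-\kappa/2}/L\ge n^{1/10-\kappa/2}/L$.

\emph{Step 2: Stochastic error.} Condition on a first sample in $\Omega$. For $i\in\mathcal I$ and $i\le j<i'$, we have $2+y_j\le2+n^{3\kappa/4}L^3\le n^\kappa$. Hence $d_j\le2\kappa L/\log(2+y_j)\le L$. With $\sigma^2=8\cdot2^j/n$,
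\[
3+24\sigma\sqrt{d_j}/R_j\le3+68(1\vee y_j)\le(2+y_j)^7.
\]
By Lemma~\ref{lem:poly}(iii), each polynomial estimate at level $j$ has standard deviation at most $3R_jn^{252\kappa}\lesssim n^{1/100}\sqrt{2^jL/n}$.

Let $\bar T_i(I)$ be the conditional mean of $T_i(I)$, and let $N_i:=\sup_I|T_i(I)-\bar T_i(I)|$. At each level, the inner cells of $I$ form a block of consecutive indices among $O(2^j)$ in all. The variables $Z_{jk}$ with $k$ of the same parity are independent. Apply Doob's $L_2$ maximal inequality to each parity. With \eqref{eq:room}, this gives
\begin{equation}\label{eq:noise}
\E[N_i\mid\text{first sample}]\le Kn^{1/100}\sqrt{L/n}\sum_{j<i'}2^j\le K'n^{1/100}L^{5/2}\frac{2^i}{\sqrt n}\le n^{-1/50}e_i.
\end{equation}

\emph{Step 3: Coverage.} On $\Omega$, we compare $\bar T_i(I)$ with \eqref{eq:decomp}, one type of term at a time.
\begin{enumerate}
\item The inner terms in $G_0$ have total absolute error $O(2^iR_i/d_i)=O(e_i)$, by Lemma~\ref{lem:poly}(i).
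\item At a level $i\le j<i'$, Lemma~\ref{lem:poly}(ii) shows that each inner term underestimates by at most $3(D_{jk}\wedge t_j)$. It overestimates by at most a constant times $(R_j/d_j)4^{-(j-i)}$. By \eqref{eq:orders}, the overestimates sum to $O(\sum_je_j4^{-(j-i)})=O(e_i)$.
\item At a level $j\ge i'$, each inner term lies between $G(z_{jk})-(D_{jk}\wedge t_j)$ and $G(z_{jk})$.
\item By \eqref{eq:parts}, each boundary term has error at most $8\varepsilon_n$. These errors sum to $O(L\varepsilon_n)=O(L^2r_n)=O(e_i)$, by \eqref{eq:room}.
\end{enumerate}
We can therefore fix $K_2$ so that $\bar T_i(I)\le V(I)+(K_2-1)e_i$ on $\Omega$, for all $I$, all $i\in\mathcal I$, and all $\mu\in\cM_{\mathtt{MS}}$.

By \eqref{eq:noise} and Markov's inequality, the event that $\Omega$ holds and $N_i\le e_i$ for all $i\in\mathcal I$ has probability $1-O(Ln^{-1/50})$. On this event $\widehat V(I)\le V(I)$ for every $I$. Thus $\hat\theta^-\le\theta^-$ and $\hat\theta^+\ge\theta^+$. Also $\cB(\mu)\subseteq[-2C,2C]$, because $u(\ell)\le\theta\le g(\bar x)$. Hence $\cB(\mu)\subseteq\widehat\CI$.

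\emph{Step 4: Accuracy on regular intervals.} Let $\mu\in\cM^\circ_{\mathtt{MS}}$ and $\omega=\omega_n(\mu)$, so that $r_n\lesssim\omega\le4C$. We claim that every regular $I$ satisfies
\begin{equation}\label{eq:acc}
\E\big[[V(I)-\widehat V(I)]_+\mathbf 1_\Omega\big]\lesssim\Psi_n(\omega).
\end{equation}
If no $i\in\mathcal I$ has $2^i\ge\sqrt n\,\omega$, then $\omega\ge\delta_nn^{\kappa/2}/2$, and so $\Psi_n(\omega)\gtrsim b_n^{s-1}$. The last entry in the definition of $\widehat V$ then gives \eqref{eq:acc}.

Otherwise take the smallest such $i$. Then $2^i\asymp\sqrt n\,\omega$ and $e_i\asymp\Psi_n(\omega)$. Since $D_{Jk}\lesssim1/n$, regularity gives $\sum_kD_{Jk}\lesssim\omega$, including the boundary cells. By Step 3, regularity, and $n\omega^2\le4^i$, on $\Omega$ we have
\[
V(I)-\widehat V(I)\lesssim e_i+N_i+L\omega+\sum_{j=i}^{J-1}2^jt_j\,4^{-(j-i)}.
\]
Here $L\omega\le e_i$ by \eqref{eq:room}. By \eqref{eq:orders}, the last sum is at most a constant times
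\[
e_i\sum_{i\le j<i'}2^{-(j-i)/4}+Le_i\sum_{j\ge i'}2^{-(j-i)/2}.
\]
This is $O(e_i)$, because $2^{(i'-i)/2}\ge L$. Now \eqref{eq:noise} yields \eqref{eq:acc}.

\emph{Step 5: Excess length.} On $\Omega$,
\[
|\widehat\CI\setminus\cB(\mu)|\le4\varepsilon_n+[\theta^--\hat\theta^-]_++[\hat\theta^+-\theta^+]_+.
\]
We have $\theta^--\hat\theta^-\le2\varepsilon_n+(V-\widehat V)([\ell,\bar x])$, and $[\ell,\bar x]$ is regular by Lemma~\ref{lem:sparse}(i). By Lemma~\ref{lem:sparse}(ii), either $\hat\theta^+-\theta^+\le6\varepsilon_n+2\omega$, or
\[
\hat\theta^+-\theta^+\le2\varepsilon_n+2\omega+(V-\widehat V)([\bar x,x^*])
\]
for a nonrandom regular interval $[\bar x,x^*]$. The complement of $\Omega$ contributes at most $4C/n$. Hence \eqref{eq:acc} gives
\[
\cE(\widehat\CI,\mu)\lesssim\Psi_n(\omega)+\omega+\varepsilon_n.
\]
In the second case of Step 4, $\omega+\varepsilon_n\lesssim e_i\asymp\Psi_n(\omega)$ by \eqref{eq:room}. In the first case we argue directly: on $\Omega$, $V(I)-\widehat V(I)\lesssim b_n^{s-1}$ for \emph{every} $I$, so the excess length is $O(b_n^{s-1})=O(\Psi_n(\omega))$. Finally, $\Psi_n(\omega)\lesssim\Psi_n(\cE_n^*(\mu))$ by Lemma~\ref{lem:mod}(ii) and \eqref{eq:Psi}.
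\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
For every $s\ge1$, Theorem~\ref{thm:lower} with $\delta=\delta_n$ gives
\[
\rho_n(\mathtt{MS})\gtrsim\frac{\Psi_n(\delta_n)}{\delta_n}\asymp\frac{\sqrt n\,b_n^s}L=n^{1/(4s+2)}L^{-(s+1)/(2s+1)}.
\]

\emph{Part (i).} The function $\log(1+x^{3/2})/x$ is bounded on $(0,\infty)$. So $\Psi_n(\delta)/\delta\lesssim\Psi_n(\delta_n)/\delta_n$ for all $\delta>0$, and Theorem~\ref{thm:upper} gives the matching upper bound on the price. The second statement follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and \eqref{eq:Psi}.

\emph{Part (ii).} Let $\check\mu$ be an estimator with $\E\|\check\mu-\mu\|_2\lesssim r_n$. Let $\CI$ be the union of $\cB(\tilde\mu)$ over $\tilde\mu\in\cM_{\mathtt{MS}}$ with $\|\tilde\mu-\check\mu\|_2\le Kr_n$. For large $K$ it is honest, by Markov's inequality. By Lemma~\ref{lem:mod}(i),
\[
|\CI\setminus\cB(\mu)|\le2\,\omega\big(\mu,Kr_n+\|\check\mu-\mu\|_2\big)\le2\sqrt n\,\big(Kr_n+\|\check\mu-\mu\|_2\big)\,\omega_n(\mu).
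\]
Take expectations, use Lemma~\ref{lem:mod}(ii), and note that $\sqrt n\,r_n=n^{1/(4s+2)}$.

\emph{Part (iii).} Length and excess length coincide when $\cB(\mu)$ is a point, so version (b) of Theorem~\ref{thm:lower} gives the lower bound. For the upper bound, every honest set satisfies
\[
(1-\alpha)|\cB(\mu)|+\cE_n^*(\mu)\le\E_\mu|\CI|\le|\cB(\mu)|+\cE(\CI,\mu).
\]
Its ratio for total length is therefore at most the larger of $1/(1-\alpha)$ and its ratio for excess length.
\end{proof}

\subsection{Proofs of Propositions}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
In both models, $\cE_n^*(\mu)\gtrsim r_n$ on $\cM^\circ_{\mathtt R}$ by Lemma~\ref{lem:mod}. Under $\mathtt S$, both endpoints of $\cB(\mu)$ can be estimated with error $O(r_n)$. Lemma~\ref{lem:mod}(iv) then gives $1\le\rho_n(\mathtt S)\lesssim1$.

Under $\mathtt M$, insert estimators with uniform error $O(b_n^s)$ into the endpoints of $\cB(\mu)$. Widen the result by $Kb_n^s$ and intersect it with $[-2C,2C]$. This interval is honest and has excess length $O(b_n^s)$. Thus $\rho_n(\mathtt M)\lesssim b_n^s/r_n=L^{s/(2s+1)}$.

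For the converse, take $u\equiv-1$ and $v\equiv0$. Place $N\asymp1/b_n$ disjoint bins of width $b_n$ in $[\bar x,h]$, with rescaled bumps $\varphi_k$. Compare $g\equiv0$ with the alternatives $g_k:=-c\,b_n^s\varphi_k$. For small $c$, all these configurations lie in $\cM^\circ_{\mathtt M}$, and $n\|g_k\|_2^2\le c^2L$. The uniform mixture of the alternatives has chi-squared divergence at most $n^{c^2}/N\to0$ from the null.

The values $\theta\in(-c\,b_n^s,0]$ lie in the identified set under the null and under no alternative. As in Step 3 of the proof of Theorem~\ref{thm:lower}, every honest set has excess length $\gtrsim b_n^s$ at some $g_k$. Let $x_k$ be the center of the $k$th bin. The bounds $u(\ell)\le\theta\le g(x_k)$ hold throughout $\cM_{\mathtt M}$ and are sharp at $g_k$. By Lemma~\ref{lem:mod}(iv), the benchmark there is $O(r_n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
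Use version (a) of Lemma~\ref{lem:family} with $m=p$. Consider the vectors $\xi\in[-c_1p^{-s},c_1p^{-s}]^{2p}$ at which the $p$ statistics have the same means as at $\xi=0$. They form a nonempty polytope, cut from the cube by $p$ linear equations. A vertex $\xi$ therefore has at least $p$ coordinates of absolute value $c_1p^{-s}$.

The statistics have the same Gaussian law under $\mu_\xi$ and $\mu_0$. Each $\theta\in[0,\|\xi\|_1)$ lies in the identified set at $\mu_0$ but not at $\mu_\xi$. Hence $\cE(\CI,\mu_\xi)\ge(1-\alpha)c_1p^{1-s}$. Lemma~\ref{lem:family} bounds the benchmark.

The ratio at $\mu_\xi$ is thus at least a constant times $p^{1-s}/(p/\sqrt n+r_n)$. If $p\le\sqrt n\,r_n$, this is $\gtrsim n^{(s+1)/(4s+2)}$, which is of larger order than $\rho_n(\mathtt{MS})$. Otherwise it is $\gtrsim\sqrt n\,p^{-s}$, and this is $O(\sqrt n\,b_n^s/L)$ only if $p\gtrsim L^{1/s}/b_n$.
\end{proof}

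\end{document}
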